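\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\PAUKL}{\mathrm{PAUKL}}
\newcommand{\PUKLA}{\mathrm{PUKLA}}
\newcommand{\PE}{\mathrm{PE}}
\newcommand{\risk}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}

\title{Does the predictive risk of the Expectation Maximization algorithm
with Poisson data have a minimum?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work we consider the rule of Massa and Benvenuto, which stops the
Expectation Maximization (EM) algorithm at the minimum of an estimator of the
Kullback--Leibler predictive risk, and we ask whether this minimum exists.
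For the Landweber iteration with Gaussian noise it always does. For the
discrete EM algorithm with many counts, we prove that the answer is decided by
the sign of one number, which we compute from the slowest mode of the
iteration. For one sign the rule stops within a bounded number of steps of the
minimizer of the risk, which we locate. For the other, the estimator decreases
at every iteration, except on an event of exponentially small probability.
Both signs occur with an exact forward model, for every injective matrix with
positive entries. We then turn to the semi-discrete setting and to mean data
that the model cannot reproduce. Under a generic non-degeneracy condition, we
prove that with many counts the rule never stops, with the same probability,
while the reconstructions diverge in $L^2$.
\end{abstract}

\section{Introduction}

The Expectation Maximization (EM) algorithm \cite{DLR}, called Richardson--Lucy
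algorithm in deconvolution, is the standard iteration for linear inverse
problems with Poisson data. Its limit is a Maximum Likelihood (ML) solution
\cite{CT,VSK}, which in ill-posed problems may be made of spikes \cite{PV}. It
is therefore stopped early \cite{REI}, for instance by a discrepancy principle
\cite{BBTZZ}.

Another strategy is to minimize an estimate of the predictive risk along the
iterations. Hudson's identity \cite{Hud} gives the estimator PUKLA of Deledalle
\cite{Del}, and a bootstrap alternative is studied in \cite{OLT}. Massa and
Benvenuto \cite{MB} introduced the estimator PAUKL, a Poisson analogue of
Stein's Unbiased Risk Estimator (SURE). They proved that it is asymptotically
unbiased at each fixed iteration, and they stop EM when it starts to increase.
This presupposes that it does start to increase. In the linear Gaussian case
there is nothing to prove. For the Landweber iteration with a small step and
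noise variance $\varsigma^2$, SURE has the form
\begin{equation}\label{landweber}
\mathrm{const}+\sum_l\left(z_l^2\rho_l^{2k}-2\varsigma^2\rho_l^k\right),
\qquad 0<\rho_l<1 ,
\end{equation}
so it tends to its limit from below and has a minimum, whatever the data and
whatever the error in the model. The same holds for the risk, as in the
existence theorem of Hoerl and Kennard for ridge regression \cite{HK}. The
literature accordingly studies the quality of the minimizer \cite{Lucka}. For
EM with an exact model we have not found the question of existence raised
anywhere. There is one observation with an inexact model: at the highest count
level in \cite[table~2]{MB}, neither the estimators nor the predictive error
reach a minimum in $2\times10^4$ iterations. The authors leave this without a
formal explanation.

In this work we answer the question for a fixed instrument and a growing number
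of counts. In the discrete setting, the term $-\rho^k$ in \eqref{landweber} is
overtaken by a term $\Theta k\rho^k$, which appears because the convergence rate
$\rho$ of EM depends on the data. We compute $\Theta$ and show that its sign
decides whether the rule stops (Theorem~\ref{thm:discrete}). It is positive
whenever the slowest mode is a pixel that is dying out. Otherwise it is a
difference of two skewnesses, and it takes both signs even when the model is
exact. In the semi-discrete setting, with non-degenerate mean data outside the
range of the model, only one of the two alternatives survives: the rule never
stops (Theorem~\ref{thm:semi}). Thus the failure proved in
\cite[Lemma~5.1]{MB} for the discrepancy principle also affects the risk-based
rules, although for a different reason.

The closest earlier results are of two kinds. Upper bounds of order $k\rho^k$
for the derivatives of a contracting iteration are known as the curse of
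unrolling \cite{SBGP,MKO}; here we need the coefficient of this term and its
sign. Bounds of order $1/k$ or $(\log k)/k$ for the objective function are known
for EM \cite{Zhao} and for entropic descent on measures \cite{Chi}, and the
formation of spikes is studied in \cite{PV}. These bounds do not control
derivatives with respect to the data, nor single steps of the iteration. Our
main estimate (Lemma~\ref{lem:semi}) controls both at the order $k^{-2}$, with
no logarithmic loss. We obtain it by running EM on complex data.

The plan is the following. Section 2 fixes the model and the stopping rule.
Sections 3 and 4 state the results for the discrete and the semi-discrete
setting. Section 5 shows where their hypotheses hold, with and without inverse
crime, and section 6 lists what remains open. The proofs are collected in the
Appendix.

\section{Mathematical formulation}

Let $(Au)_i=\int_\Omega h_iu$ for $i=1,\dots,M$, let $b\in\R^M_{++}$ be the
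background and let $u_0$ be the initial guess. We consider two settings.
\begin{itemize}
\item In the \emph{discrete} setting $\Omega=\{1,\dots,N\}$ carries the counting
measure. We write $x$ for $u$ and $H$ for $A$. We assume that $H$ is injective,
that $H_{ij}>0$ and that $x_0\in\R^N_{++}$.
\item In the \emph{semi-discrete} setting $\Omega\subset\R^d$ is a closed box
with the Lebesgue measure. The functions $h_i$ and $u_0$ are positive and real
analytic near $\Omega$.
\end{itemize}
We assume $\sum_ih_i=1$. This is obtained by dividing each $h_i$ by $\sum_lh_l$
and multiplying $u$ by the same function, which does not change the predictions.
Products, quotients and logarithms of vectors act on components, and
$h=(h_1,\dots,h_M)$. For data $y$, the EM algorithm is
\begin{equation}\label{EM}
\mu_k=Au_k+b,\qquad r_k=\frac{y}{\mu_k},\qquad g_k=r_k\cdot h,\qquad
u_{k+1}=u_kg_k .
\end{equation}

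Let $\KL(y,\mu)=\sum_i\big(y_i\log(y_i/\mu_i)+\mu_i-y_i\big)$. An ML solution is
a nonnegative measure $\nu$ that minimizes $\KL(y,A\nu+b)$. For $y\in\R^M_{++}$
the prediction $\bar\mu=A\nu+b$ is unique, and we put
\begin{equation}
r=y/\bar\mu,\qquad g=r\cdot h,\qquad W=\diag(y/\bar\mu^2).
\end{equation}
Optimality is equivalent to $g\le1$ with equality on the support of $\nu$, and
$\nu$ can be chosen with finite support \cite{Lin,PV}.

The number of counts is governed by an exposure time $n$. We observe
$Y\sim\mathcal P(n\lambda)$, with independent components and a fixed
$\lambda\in\R^M_{++}$, and we run EM with background $nb$ and initial guess
$nu_0$. The $k$-th prediction is then $\hat\lambda_k(Y)=n\mu_k(Y/n)$. We do not
assume that $\lambda=Au^*+b$ for some object $u^*$; that is the inverse crime
setting. The predictive error and the predictive risk are
\[
\PE_k=\KL(n\lambda,\hat\lambda_k(Y)),\qquad \risk_k=\mathbb E(\PE_k),
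\]
and $\PE_\infty$, $\risk_\infty$ denote the same quantities for an ML solution.
The estimators of \cite{MB} and \cite{Del} are
\begin{align}
\PAUKL_k&=\KL(Y,\hat\lambda_k(Y))
 +\sum_iY_i\,\partial_i\log\hat\lambda_k(Y)_i-\frac M2,\label{PAUKL}\\
\PUKLA_k&=\|\hat\lambda_k(Y)\|_1-\sum_iY_i\log\hat\lambda_k(Y-e_i)_i ,
\end{align}
where terms with $Y_i=0$ are omitted from the two sums. The rule of \cite{MB}
stops at the first $k$ with $\PAUKL_{k+1}>\PAUKL_k$.

All decrements are expressed by the two functions
\begin{equation}
a_k(y)=\KL(y,\mu_k)-\KL(y,\mu_{k+1}),\qquad
\delta_k(y)=\log(\mu_k/\mu_{k+1}).
\end{equation}
Indeed, with $y=Y/n$,
\begin{align}
\PAUKL_k-\PAUKL_{k+1}&=na_k(y)+\sum_iy_i\,\partial_i\delta_{k,i}(y),\label{d1}\\
\PUKLA_k-\PUKLA_{k+1}&=na_k(y)
 +n\sum_iy_i\big(\delta_{k,i}(y)-\delta_{k,i}(y-e_i/n)\big),\label{d2}\\
\PE_k-\PE_{k+1}&=na_k(y)+n(y-\lambda)\cdot\delta_k(y).\label{d3}
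\end{align}
By Hudson's identity $\mathbb E(Y_if(Y-e_i))=n\lambda_i\mathbb E(f(Y))$, the
expectation of \eqref{d2} is $\risk_k-\risk_{k+1}$.

Throughout, $c$ and $C$ are positive constants that may depend on $h$, $b$,
$u_0$ and $\lambda$, but not on $k$, on $n$, or on $y$ near $\lambda$. The same
applies to the constants implied by $O$ and $\asymp$.

\section{A sign criterion in the discrete setting}

Let $\bar x$ be the ML solution, which is unique, and let $S$ be its support.
The Jacobian of the EM map at $\bar x$ is
\begin{equation}\label{J}
J=\diag(g)-\diag(\bar x)H^TWH .
\end{equation}
It is block triangular. Its eigenvalues are the $g_j$ with $j\notin S$ and the
numbers $1-\sigma$, where $\sigma$ is an eigenvalue of
$\diag(\bar x_S)H_S^TWH_S$. The last matrix is similar to a positive definite
one, has positive entries, and maps $\bar x_S$ to a strictly smaller vector.
Hence $0<\sigma<1$.

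\begin{defn}[Regular data]
The vector $\lambda$ is \emph{regular} if, for $y=\lambda$, we have $g_j<1$ for
all $j\notin S$ and the largest eigenvalue $\rho$ of $J$ is algebraically
simple.
\end{defn}

\begin{lemma}\label{lem:discrete}
Let $\lambda$ be regular. On a complex neighbourhood of $(\lambda,x_0)$ the
functions $\bar x$ and $\rho$ are holomorphic, and there are $\theta<1$ and a
holomorphic vector $\xi$ such that, uniformly,
\begin{equation}\label{expansion}
x_k=\bar x+\rho^k\big(\xi+O(\theta^k)\big),\qquad J\xi=\rho\xi .
\end{equation}
For real data and $j\notin S$ we have $x_{k,j}\asymp g_j^k$.
\end{lemma}

The predictions thus approach their limit from the direction $w=H\xi$. We define
\begin{equation}\label{Theta}
\Theta(y)=\sum_ir_iw_i\,\partial_i\log\rho(y).
\end{equation}
It is positive when moving the data in the direction $rw$ makes EM slower.
Differentiating \eqref{expansion} shows that the second term of \eqref{PAUKL}
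differs from its limit by $(\Theta k+O(1))\rho^k$.

\begin{prop}\label{prop:Theta}
Let $\lambda$ be regular.
\begin{enumerate}[label=(\roman*)]
\item If $\rho=g_j$ for some $j\notin S$, then $\Theta(\lambda)>0$.
\item Otherwise $\xi$ is supported on $S$ and, if $\xi\ne0$,
\begin{equation}\label{skew}
\Theta(\lambda)=
\frac{\sum_ir_iw_i^3/\bar\mu_i^2-(1-\rho)\sum_{j\in S}\xi_j^3/\bar x_j^2}
{\rho\sum_{j\in S}\xi_j^2/\bar x_j}.
\end{equation}
\end{enumerate}
\end{prop}

The numerator of \eqref{skew} compares the third moment of the relative error
$w/\bar\mu$ in the data with that of the relative error $\xi/\bar x$ in the
object.

\begin{thm}[Existence of the minimum]\label{thm:discrete}
Let $\lambda$ be regular and let $n$ be sufficiently large.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\Theta(\lambda)>0$. With probability at least $1-e^{-cn}$,
\[
\PAUKL_{k+1}<\PAUKL_k\qquad\text{for all }k\ge0 .
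\]
The risk is strictly decreasing for $k\le cn$, and
$\risk_k\ge\risk_\infty-e^{-cn}$ for all $k$.
\item Suppose that $\Theta(\lambda)<0$. Let $\tau$ be the largest of $\rho^2$
and the $g_j$ with $j\notin S$, all evaluated at $\lambda$. Then $\tau<\rho$.
Put
\begin{equation}\label{kn}
k_n=\frac{\log n-\log\log n}{\log(\rho/\tau)} .
\end{equation}
With probability at least $1-e^{-cn^{1/3}}$, the sequence $\PAUKL_k$ is strictly
decreasing for $k\le k_n-C$ and strictly increasing for $k\ge k_n+C$. The risk
attains its minimum, every minimizer is $k_n+O(1)$, and
$\risk_\infty-\min_k\risk_k\asymp k_n\rho^{k_n}$.
\end{enumerate}
\end{thm}

In case (i) the rule does not stop, and no fixed number of iterations improves
on the ML solution by more than an exponentially small amount. In case (ii) the
rule finds the minimizer of the risk up to a bounded number of iterations. If
moreover all pixels of $\bar x$ are positive, then $\tau=\rho^2$ and the minimum
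has depth of order $(\log n)^2/n$.

\section{Absence of a minimum in the semi-discrete setting}

When the unknown is a function and $\lambda$ is not of the form $A\nu+b$, the
iterates concentrate on the set where $g=1$. There are now points that die out
arbitrarily slowly, so Proposition~\ref{prop:Theta}(i) suggests that the rule
should fail. However, the convergence is no longer linear and a different
argument is needed.

At a point of the box we call a coordinate \emph{active} if it is at an end of
its interval, and \emph{free} otherwise. We write $\nabla'$ for the gradient in
the free coordinates.

\begin{defn}[Non-degenerate data]\label{def:nd}
The vector $\lambda$ is \emph{non-degenerate} if the following hold for
$y=\lambda$.
\begin{enumerate}[label=(\roman*)]
\item The set $\{g=1\}$ consists of $p\ge1$ points $s_1,\dots,s_p$. At each of
them $\nabla'^2g$ is negative definite, and the derivative of $g$ in each active
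coordinate is nonzero.
\item The vectors $h(s_a)$ are linearly independent, and
$\bar\mu=b+\sum_am_ah(s_a)$ with all $m_a>0$.
\item The rank of the family formed by the $h(s_a)$ and the columns of the
$\nabla'h(s_a)$ is constant for $y$ near $\lambda$.
\end{enumerate}
\end{defn}

These conditions are modelled on those used in sparse spike deconvolution
\cite{DP}. We shall see that (i) and (ii) persist near $\lambda$, with points
$s_a$ that depend analytically on the data, so that (iii) makes sense. It holds
in particular if the family is linearly independent. Condition (i) implies that
$\lambda\ne\bar\mu$, so the model cannot reproduce $\lambda$.

\begin{lemma}\label{lem:semi}
Let $\lambda$ be non-degenerate. There is a complex neighbourhood $U$ of
$\lambda$, independent of $k$, on which $\delta_k$ is holomorphic and
\begin{equation}\label{upper}
\|\delta_k(y)\|\le C(k+1)^{-2}\qquad\text{for all }k\ge0 .
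\end{equation}
For real $y\in U$ we have $a_k(y)\asymp(k+1)^{-2}$ and
$\|u_k\|_{L^2}\ge ck^{d/4}$.
\end{lemma}

The two terms of \eqref{d1} therefore compete at the same order in $k$, and the
first carries the factor $n$. A logarithmic loss in \eqref{upper} would only show
that the rule stops late.

\begin{thm}[The rule never stops]\label{thm:semi}
Let $\lambda$ be non-degenerate and let $n$ be sufficiently large. With
probability at least $1-e^{-cn}$, each of the sequences $Z_k=\PAUKL_k$,
$\PUKLA_k$, $\PE_k$ satisfies
\begin{equation}\label{never}
\frac{cn}{(k+1)^2}\le Z_k-Z_{k+1}\le\frac{Cn}{(k+1)^2}
\qquad\text{for all }k\ge0,
\end{equation}
while $\|u_k\|_{L^2}\ge ck^{d/4}$. The risk is strictly decreasing for
$k\le e^{cn}$.
\end{thm}

Here the failure is harmful, because the iterates move infinitely far from every
object in $L^2$. It cannot be repaired by estimating the predictive error
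better, since that error has no minimum either. The theorem also has a
consequence for fine grids. For fixed $k$ and fixed data, the discretised
$\mu_k$ and its derivatives converge to the semi-discrete ones as the pixel size
tends to zero, by induction on $k$. On the event in the theorem, the stopping
index of the discretised problem therefore tends to infinity when the grid is
refined.

\section{Examples and generic cases}

\subsection{Inverse crime setting}

The criterion can be checked by hand for $M=N=1$ and $\lambda=x^*+b$ with
$x^*>0$. In this case
\[
\frac1{x_k}=\frac1{y-b}+\Big(\frac by\Big)^k\Big(\frac1{x_0}-\frac1{y-b}\Big),
\]
so $\rho=b/y$, $\xi=\bar x(1-\bar x/x_0)$ and $\Theta=-\xi/y$. With many counts
the rule stops if $x_0>x^*$ and does not stop if $x_0<x^*$. The same division
into two halves takes place for every matrix, however ill-conditioned.

\begin{prop}\label{prop:crime}
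Consider the discrete setting with $\lambda=Hx^*+b$. For every $H$ and $b$ there
is an open set $\mathcal G\subset\R^N_{++}$ of full measure with the following
properties.
\begin{enumerate}[label=(\roman*)]
\item If $x^*\in\mathcal G$, then $\lambda$ is regular, and
$\Theta(\lambda)\ne0$ for almost every $x_0$.
\item If $x_0\in\mathcal G$, then near $x_0$ the objects $x^*$ with $\Theta>0$
and those with $\Theta<0$ fill the two sides of a smooth hypersurface through
$x_0$.
\end{enumerate}
\end{prop}

Thus Theorem~\ref{thm:discrete} settles the question for almost every pair of
object and initial guess, and the rule fails for asymptotically half of the
objects close to the initial guess. The flat initial guess becomes the vector of
column sums after normalization, so (ii) applies to it for almost every choice
of these sums. We do not claim that it applies to an exact convolution, where
they are all equal.

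\subsection{Non-inverse crime setting}

In the discrete setting, let $x^*\ge0$ have at least one zero pixel. Choose $v$
so that $H^Tv$ vanishes on the support of $x^*$ and takes distinct negative
values elsewhere. For $\lambda=(1+\varepsilon v)(Hx^*+b)$ with small
$\varepsilon>0$, the ML solution is $x^*$ and $g=1+\varepsilon H^Tv$. Then
$\lambda$ is regular and Proposition~\ref{prop:Theta}(i) applies. An arbitrarily
small calibration error of the detectors can therefore prevent the rule from
stopping.

In the semi-discrete setting, let $\mathcal O$ be the set of all $\lambda>b$
that are not of the form $A\nu+b$ with $\nu\ge0$. Such data arise when the width
of the point spread function is overestimated. For example, for unnormalized
Gaussians of width $\varsigma$ centred at consecutive integers, the
Cauchy--Schwarz inequality gives $z_{i-1}z_{i+1}\ge e^{-1/\varsigma^2}z_i^2$ for
$z=A\nu$. A sufficiently concentrated source seen through any narrower Gaussian
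violates this inequality.

\begin{prop}\label{prop:generic}
Almost every $\lambda\in\mathcal O$ is non-degenerate in each of the following
cases.
\begin{enumerate}[label=(\roman*)]
\item The dimension is $d=1$ and, before normalization, the $h_i$ are Gaussians
with a common width and distinct centres.
\item The dimension is arbitrary and the kernel is $h+\pi$. Here $h$ is any
admissible kernel, and $\pi$ is almost any small vector of polynomials of degree
at most $3M+2$ with $\sum_i\pi_i=0$.
\end{enumerate}
\end{prop}

For these kernels the conclusion of Theorem~\ref{thm:semi} holds for almost all
mean data above the background that the model cannot reproduce.

\section{Conclusions}

The analogy between SURE and PAUKL does not extend to the existence of a
minimum. In the discrete setting existence depends on the sign of $\Theta$, and
it can fail with an exact model. In the semi-discrete setting it fails for
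generic data outside the range of the model, for the estimators and for the
predictive error together. This is the pattern of \cite[table~2]{MB}, although
we prove nothing about that particular experiment, in which the background and
the initial guess are not scaled with the counts.

We have not quantified the exposure time from which the theorems apply, and for
ill-conditioned problems it may be very large. The theorems do not cover
$\Theta=0$, exact models with zero pixels, or exact semi-discrete models. For
the expected risk, as opposed to its estimator, they do not exclude a very late
and very shallow minimum produced by exponentially rare data.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{lemma}{0}

For an injective matrix $E$ we put $\Pi_E=W-WE(E^TWE)^{-1}E^TW$. Its kernel is
the range of $E$, it satisfies $\Pi_EW^{-1}\Pi_E=\Pi_E$, and it is positive
semidefinite for real data. Moreover,
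\begin{equation}\label{proj}
\dot r=W(v-E\dot m)\quad\text{and}\quad E^T\dot r=0
\qquad\Longrightarrow\qquad \dot r=\Pi_Ev .
\end{equation}
The first lemma uses the classical arguments of \cite{CT,VSK}. We include the
proof in order to cover the background and both settings.

\begin{lemma}\label{lem:basic}
For $y\in\R^M_{++}$ we have $\mu_k\to\bar\mu$. Locally uniformly in $y$,
\begin{equation}\label{descent}
a_k\asymp\int_\Omega u_k(g_k-1)^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\int u_{k+1}=\|y\|_1-b\cdot r_k\le\|y\|_1$. Hence $\mu_k$, $r_k$ and
$g_k$ lie between positive constants. Write
$a_k=y\cdot\log(\mu_{k+1}/\mu_k)-\int u_k(g_k-1)$. Jensen's inequality and
$\log t\le t-1$ give
\[
\int u_k(g_k\log g_k-g_k+1)\le a_k\le\int u_k(g_k-1)^2,
\]
which proves \eqref{descent}.

Let $\nu=\sum_am_a\delta_{s_a}$ be an ML solution and put
$F_t=\KL(y,\mu_t)-\KL(y,\bar\mu)$. The weights $r_ih_i(s_a)$ sum to one over
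$i$, and $\nu(\Omega)=\|y\|_1-b\cdot r$. By Jensen's inequality,
\begin{align*}
\sum_am_a\log g_t(s_a)&\ge(y-br)\cdot\log(r_t/r)\\
&\ge y\cdot\log(\bar\mu/\mu_t)-b\cdot(r_t-r)=F_t+\int u_{t+1}-\int u_t .
\end{align*}
Since $F_t$ is nonincreasing, summation gives
$kF_k\le C+\sum_am_a\log u_k(s_a)$. In the discrete setting $u_k$ is bounded. In
the semi-discrete setting $\log u_k$ is $C(k+1)$-Lipschitz and $\int u_k\le C$,
so $u_k\le C(k+1)^d$. Thus $F_k\to0$, and the uniqueness of $\bar\mu$ gives
$\mu_k\to\bar\mu$.
\end{proof}

\begin{lemma}\label{lem:tail}
For $0<t\le1$, the event $\|Y/n-\lambda\|>t$ has probability at most
$Ce^{-cnt^2}$. It contributes at most $Cne^{-cnt^2}$ to the expectation of
$\PE_k$, for $k\le\infty$, and to that of the absolute value of \eqref{d2}.
\end{lemma}

\begin{proof}
The first claim is Bernstein's inequality. For all $y\ge0$ we have
$b_i\le\mu_{k,i}\le C+\|y\|_1$, and the same holds for an ML prediction. The
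variables in question are therefore bounded by $Cn(1+\|Y/n\|)^2$, and the
Cauchy--Schwarz inequality gives the second claim.
\end{proof}

The next lemma is Laplace's method \cite{Wong} with a complex phase. Let $g$
satisfy Definition~\ref{def:nd}(i), and split $\Omega$ into measurable sets
$\Omega_a$, each containing a relative neighbourhood of $s_a$. Fix a complex
neighbourhood of $\Omega$ on which $u_0$ and the $h_i$ are bounded and
holomorphic, with real parts at least $c$. Let $X$ be the space of bounded
holomorphic functions on it, with the supremum norm. For $\phi\in X$ near
$\log g$, let $s_a(\phi)$ be the zero of $\nabla'\phi$ near $s_a$ with the same
active coordinates. It is holomorphic in $\phi$ by the implicit function
theorem.

\begin{lemma}\label{lem:laplace}
Uniformly for $\phi$ in a ball of $X$ about $\log g$ and for large $k$, we have
$\int_{\Omega_a}e^{k\phi}\ne0$ and
\[
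\frac{\int_{\Omega_a}he^{k\phi}}{\int_{\Omega_a}e^{k\phi}}
=h(s_a(\phi))+\frac{L_a(\phi)}k+O(k^{-2}),
\]
where $L_a$ is bounded and Lipschitz. If $s_a$ has $d_a$ free coordinates and
$\phi$ is real, then
$\int_{\Omega_a}e^{k\phi}\asymp k^{d_a/2-d}e^{k\phi(s_a(\phi))}$.
\end{lemma}

\begin{proof}
Let $t'$ be the displacement in the free coordinates and $t''\ge0$ the inward
displacement in the active ones. Fix a small $\ell>0$, and then a much smaller
radius $\eta$ for the ball. Outside the boxes $\|t\|_\infty<\ell$ about the
points $s_a$ we have $\log g\le-\kappa$, with $\kappa>0$ independent of $\eta$.

By Cauchy's theorem in each free coordinate, translate the $a$-th box by
$s_a(\phi)-s_a=O(\eta)$. On the connecting pieces, and on the rest of
$\Omega_a$, we have $\operatorname{Re}\phi\le-\kappa+O(\eta)$, whereas
$\phi(s_a(\phi))=O(\eta)$. These parts are exponentially negligible. On the
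translated box, Taylor's formula gives
\[
\operatorname{Re}\big(\phi(s_a(\phi)+t)-\phi(s_a(\phi))\big)
\le-c(\|t'\|^2+\|t''\|).
\]
Substitute $t'=k^{-1/2}v'$, $t''=k^{-1}v''$ and expand in $k^{-1/2}$. The last
bound dominates the remainders, and the odd powers cancel under $v'\mapsto-v'$.
For $f=1$ or $f=h_i$ we obtain
\[
\int_{\Omega_a}fe^{k\phi}=k^{d_a/2-d}e^{k\phi(s_a(\phi))}
\big(c_0(\phi)f(s_a(\phi))+c_f(\phi)k^{-1}+O(k^{-2})\big).
\]
The coefficients are holomorphic functions of finitely many derivatives of
$\phi$ and $f$ at $s_a(\phi)$. The coefficient $c_0$ is a product of a Gaussian
integral and exponential integrals, and is bounded away from zero. Taking the
quotient proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:discrete}]
All eigenvalues of $J$ lie in $(0,1)$. By the implicit function theorem on the
coordinates in $S$, the fixed point $\bar x$ extends holomorphically. For real
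data it remains the ML solution, because the inequalities $g_j<1$ persist. The
simple eigenvalue $\rho$ and its spectral projector $P$ are holomorphic too.

In a suitable norm, the EM map is a contraction of a small complex ball about
$\bar x$. By Lemma~\ref{lem:basic} the orbit for $(\lambda,x_0)$ enters this
ball, and by continuity so do the orbits for nearby complex parameters. Hence
$x_k-\bar x=O(\vartheta^k)$ uniformly, for some $\vartheta<1$. The vectors
$v_k=\rho^{-k}(x_k-\bar x)$ satisfy
\[
v_{k+1}=\big(J/\rho+O(\vartheta^k)\big)v_k ,
\]
and $(J/\rho)^k\to P$ geometrically. By Gronwall's inequality the $v_k$ are
bounded. Then $Pv_k$ has increments $O(\vartheta^k)$, and $(I-P)v_k\to0$
geometrically. This proves \eqref{expansion}, and $\xi$ is holomorphic as a
uniform limit. Finally, $x_{k,j}=x_{0,j}\prod_{t<k}g_{t,j}$, with positive
factors equal to $g_j+O(\vartheta^t)$.
\end{proof}

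\begin{proof}[Proof of Proposition \ref{prop:Theta}]
Let a dot denote the derivative with respect to the data in the direction $rw$,
so that $\Theta=\dot\rho/\rho$. For $l\notin S$, the $l$-th row of
$J\xi=\rho\xi$ reads $g_l\xi_l=\rho\xi_l$.

(i) Since $\rho$ is simple, $\xi$ is supported on $S\cup\{j\}$, and $\xi_j>0$ by
Lemma~\ref{lem:discrete}. Differentiating $r=y/\bar\mu$ and $H_S^Tr=1$, and
using \eqref{proj}, we get $\dot r=\Pi_{H_S}w=\xi_j\Pi_{H_S}H_j$, where $H_j$ is
the $j$-th column. Thus
$\dot\rho=H_j\cdot\dot r=\xi_jH_j^T\Pi_{H_S}H_j$. This is positive because $H$
is injective.

(ii) Now $\xi$ is supported on $S$. The data $r(\bar\mu+tw)$ have ML solution
$\bar x+t\xi$, with the same $r$. Therefore $1-\rho$ is the minimum over $v$ of
\[
\frac{\sum_ir_i(H_Sv)_i^2/(\bar\mu_i+tw_i)}{\sum_{j\in S}v_j^2/(\bar x_j+t\xi_j)},
\]
and at $t=0$ it is attained at $v=\xi_S$. The eigenvalue is simple, so its
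derivative is that of the quotient with $v=\xi_S$ fixed. This gives
\eqref{skew}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:discrete}]
Let $U$ be a small real ball about $\lambda$, and define $\tau(y)$ as in (ii).
Since $\Theta\ne0$, we have $\xi\ne0$. By \eqref{descent},
$a_k\asymp\sum_j(x_{k+1,j}-x_{k,j})^2/x_{k,j}$. For large $k$,
Lemma~\ref{lem:discrete} shows that the terms with $j\notin S$ are
$\asymp g_j^k$, that the others are $O(\rho^{2k})$, and that the sum is at least
$c\rho^{2k}$. No $a_k(\lambda)$ vanishes, for otherwise the iteration would be
stationary and $\xi=0$. After shrinking $U$ we thus have
\begin{equation}\label{ak}
a_k(y)\asymp\tau(y)^k\qquad(y\in U,\ k\ge0).
\end{equation}

By \eqref{expansion}, the holomorphic functions $\rho^{-k}\delta_k$ converge
geometrically to $(1-\rho)w/\bar\mu$. Cauchy's estimates give
\begin{equation}\label{penalty}
\sum_iy_i\,\partial_i\delta_{k,i}=\rho^k\big((1-\rho)\Theta k+O(1)\big),
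\qquad \nabla^2\delta_k=O\big((k+1)^2\rho^k\big).
\end{equation}
Hence, for $y\in U$ and $k$ at least some $k_0$, the second term of \eqref{d1}
has the sign of $\Theta(\lambda)$ and size $\asymp k\rho(y)^k$. For
$k_0\le k\le n$ the second term of \eqref{d2} differs from it by
$O(k^2\rho(y)^k/n)$. It therefore has the same sign and size for
$k_0\le k\le\varepsilon n$, if $\varepsilon$ is small. For $k<k_0$, both
\eqref{d1} and \eqref{d2} are at least $cn$. Finally, \eqref{expansion} and
Lemma~\ref{lem:tail} give
\begin{equation}\label{late}
|\risk_k-\risk_\infty|\le Cn(e^{-ck}+e^{-cn}).
\end{equation}

(i) If $Y/n\in U$, then \eqref{d1} is positive for every $k$. For
$k\le\varepsilon n$, taking the expectation of \eqref{d2} gives
\[
\risk_k-\risk_{k+1}\ge cn\big(\inf\nolimits_U\tau\big)^k-Cne^{-cn},
\]
which is positive after reducing $\varepsilon$. Together with \eqref{late} for
$k\ge\varepsilon n$, this proves (i).

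(ii) By Proposition~\ref{prop:Theta}(i), $\rho$ is none of the $g_j$ with
$j\notin S$. Thus $\tau/\rho\le1-c$ on $U$. By \eqref{ak} and \eqref{penalty},
the decrement \eqref{d1} is negative for $y\in U$ and $k\ge(\log n)^2$.

Suppose now that $k\le(\log n)^2$ and $\|y-\lambda\|\le n^{-1/3}$. Since $\rho$
and $\tau$ are Lipschitz, their $k$-th powers may be evaluated at $\lambda$ at
the cost of a factor $1+o(1)$. The ratio $n\tau^k/(k\rho^k)$ is $\asymp1$ at
$k_n$ and decreases at least geometrically. Hence there is $K$ such that
\eqref{d1} and \eqref{d2} are
\[
\begin{cases}
\text{at least }\rho^k & \text{for }k\le k_n-K,\\
O(k_n\rho^{k_n}) & \text{for }|k-k_n|\le K,\\
\text{negative, of size}\asymp k\rho^k & \text{for }k_n+K\le k\le(\log n)^2 .
\end{cases}
\]
With Lemma~\ref{lem:tail} this proves the claim about PAUKL. The same three
bounds hold for $\risk_k-\risk_{k+1}$, because the excluded event contributes
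$O(ne^{-cn^{1/3}})$. For $k\ge(\log n)^2$, \eqref{late} is smaller than any
power of $1/n$, and so is negligible compared with $k_n\rho^{k_n}$. Summing the
decrements gives the claims about the risk.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:semi}]
We separate the masses of the spikes, which adjust quickly, from their shape,
which changes slowly. We write $\Delta$ for the forward difference in $k$.

\emph{1) The masses.} Put $\phi_k=k^{-1}(\log u_0+\sum_{t<k}\log g_t)$, so that
$u_k=e^{k\phi_k}$. Let $m_{k,a}=\int_{\Omega_a}u_k$, and let $E_k$ be the matrix
with columns $m_{k,a}^{-1}\int_{\Omega_a}hu_k$. Then \eqref{EM} gives, exactly,
\begin{equation}\label{system}
\mu_k=b+E_km_k,\qquad m_{k+1}=T(m_k,E_k),\qquad
(k+1)\phi_{k+1}=k\phi_k+\log g_k,
\end{equation}
where $T(m,E)=m\,E^T\big(y/(b+Em)\big)$. Let $E(s)$ be the matrix with columns
$h(s_a)$. By Lemma~\ref{lem:laplace}, as long as $\phi_k$ is in its ball and $k$
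is large,
\begin{equation}\label{Ek}
E_k=E(s(\phi_k))+L(\phi_k)/k+O(k^{-2}).
\end{equation}

For $y=\lambda$ and $E=E(s)$, the map $T$ is a discrete EM map with the positive
fixed point $m$. By the discussion of \eqref{J}, its Jacobian has spectrum in
$(0,1)$, and it is self-adjoint for the weights $1/m_a$. We use this weighted
norm for masses. For complex $(E,y)$ nearby, $T$ therefore has a holomorphic
fixed point $\bar m(E)$, near which it contracts by a factor $\theta<1$. We put
$\bar r(E)=y/(b+E\bar m(E))$, so that $E^T\bar r(E)=1$.

\emph{2) The limit for complex data.} Consider the equations
\begin{equation}\label{positions}
\bar r(E(s))\cdot\nabla'h(s_a)=0,\qquad a=1,\dots,p,
\end{equation}
for the free coordinates of $s$. At a solution, put $E=E(s)$, $m=\bar m(E)$,
$r=\bar r(E)$, $g=r\cdot h$, $W=\diag(r^2/y)$, $\Pi=\Pi_E$, and
\[
Vz=\sum_am_a\nabla'h(s_a)z_a,\qquad Q=\diag\big(-m_a\nabla'^2g(s_a)\big).
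\]
Differentiate along a displacement $z$ of $s$. We find $\dot r=-W(Vz+E\dot m)$
and, by \eqref{positions}, $E^T\dot r=0$. Hence \eqref{proj} gives
\begin{equation}\label{dr}
\dot r=-\Pi Vz .
\end{equation}
After multiplying the $a$-th equation by $-m_a$, the Jacobian of
\eqref{positions} is $Q+V^T\Pi V$. It is positive definite at $y=\lambda$, so
the solution extends holomorphically in $y$. For real $y$ the function $g$ is
close in $C^2$ to the one for $\lambda$. Thus $g\le1$ with equality exactly at
the $s_a$, and conditions (i) and (ii) persist, as announced. From now on all
these objects are evaluated at the complex data $y$.

By (iii) and analytic continuation of minors, $\Pi V$ has constant rank. Its
range therefore varies continuously with $y$. Put $B=\Pi VQ^{-1}V^T$. At
$y=\lambda$, for $\zeta=\Pi Vz\ne0$,
\[
\zeta^*W^{-1}B\zeta=\zeta^*VQ^{-1}V^T\zeta>0,
\]
because $V^T\Pi Vz=0$ would imply $\Pi Vz=0$. Give $\mathbb C^M$ the Hermitian
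product defined by $W(\lambda)^{-1}$. By continuity there is $\beta>0$ such that
$\operatorname{Re}\langle\zeta,B\zeta\rangle\ge2\beta\|\zeta\|^2$ on the range
of $\Pi V$, for $y$ near $\lambda$. On this range, for large $k$,
\begin{equation}\label{coercive}
\|(k-B)\zeta\|\le(k-\beta)\|\zeta\| .
\end{equation}

\emph{3) The recursions.} Let $\Lambda$ be the differential of
$\phi\mapsto s(\phi)$ at $\log g$, and let $\Gamma v=(v\cdot h)/g$ be the
differential of $r\mapsto\log(r\cdot h)$. Since $g(s_a)=1$ and
$\nabla'g(s_a)=0$, we have
$(\Lambda\chi)_a=-(\nabla'^2g(s_a))^{-1}\nabla'\chi(s_a)$ and
$\Lambda\Gamma=Q^{-1}V^T$. Define
\[
\chi_k=\phi_k-\log g,\qquad \zeta_k=-\Pi V\Lambda\chi_k,\qquad
q_k=m_k-\bar m(E_k).
\]
Suppose that $\chi_k$ and $q_k$ are small and $k$ is large, and put
$\varepsilon_k=\|\chi_k\|^2+\|q_k\|+1/k$. By \eqref{Ek} and \eqref{dr},
$r_k=r+\zeta_k+O(\varepsilon_k)$. Hence \eqref{system} gives
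\begin{align}
(k+1)\chi_{k+1}&=k\chi_k+\Gamma\zeta_k+O(\varepsilon_k),\label{rchi}\\
(k+1)\zeta_{k+1}&=(k-B)\zeta_k+O(\varepsilon_k),\label{rzeta}\\
\|q_{k+1}\|&\le\theta\|q_k\|+\|\Delta\bar m(E_k)\|\le\theta\|q_k\|+C/k .\label{rq}
\end{align}
Here \eqref{rzeta} is the image of \eqref{rchi} under $-\Pi V\Lambda$, and the
last inequality uses \eqref{Ek} and $\Delta\chi_k=O(1/k)$. Choose $K$ with
$K\beta\ge\|\Gamma\|$ and put $\omega_k=\|\chi_k\|+K\|\zeta_k\|$. By
\eqref{coercive},
\begin{equation}\label{romega}
(k+1)\omega_{k+1}\le k\omega_k+C_1\big(\omega_k^2+\|q_k\|+1/k\big).
\end{equation}

\emph{4) The complex orbits are trapped.} Take a small $\eta\le1/(4C_1)$ and a
small $\eta'\le\eta/(4C_1)$. By \eqref{romega} and \eqref{rq}, for large $k$ the
inequalities $\omega_k\le\eta$, $\|q_k\|\le\eta'$ imply the same inequalities at
$k+1$.

For $y=\lambda$, Lemma~\ref{lem:basic} gives $\log g_k\to\log g$ in $X$, and so
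$\chi_k\to0$. Then $E_k\to E$ by \eqref{Ek}. Since $E$ is injective and
$b+E_km_k\to\bar\mu$, we also have $q_k\to0$. Thus both inequalities hold
strictly at some large $k_0$. By continuity they hold at $k_0$ for all $y$ in a
complex neighbourhood $U$, and hence at all later steps. In particular $\mu_k$
stays close to $\bar\mu$ for $k\ge k_0$, and all $\delta_k$ are holomorphic on
$U$.

\emph{5) The increments.} From \eqref{rq} we get $q_k=O(1/k)$. Then
\eqref{romega} gives $(k+1)\omega_{k+1}\le(k+\frac14)\omega_k+C/k$, so that
$\omega_k=O(k^{-3/4})$ and $\varepsilon_k=O(1/k)$. By \eqref{rzeta} and
\eqref{coercive},
\[
(k+1)\|\zeta_{k+1}\|\le(1-\beta/k)\,k\|\zeta_k\|+C/k ,
\]
and therefore $\zeta_k=O(1/k)$. Returning to \eqref{rchi} and \eqref{rzeta}, we
find
\begin{equation}\label{increments}
\Delta\zeta_k=O(k^{-2}),\qquad
\Delta\chi_k=-\frac{\chi_k}{k+1}+O(k^{-2})=O(k^{-7/4}),\qquad
\Delta^2\chi_k=O(k^{-2}).
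\end{equation}

Let $\Phi$ be $\bar r$ or $\bar m$, and let $\Phi'$ be the differential of
$\phi\mapsto\Phi(E(s(\phi)))$ at $\log g$. By \eqref{Ek}, the Lipschitz property
of $L$ and the bound $\|\chi_k\|\|\Delta\chi_k\|=O(k^{-5/2})$,
\[
\Delta\Phi(E_k)=\Phi'\Delta\chi_k+O(k^{-2}).
\]
For $\Phi=\bar r$ we have $\Phi'\Delta\chi_k=\Delta\zeta_k$, so
$\Delta\bar r(E_k)=O(k^{-2})$. For $\Phi=\bar m$ we obtain
$\Delta\bar m(E_k)=O(k^{-7/4})$ and $\Delta^2\bar m(E_k)=O(k^{-2})$. The first
inequality in \eqref{rq} now gives $q_k=O(k^{-7/4})$. If $J_0$ is the Jacobian
of $T(\cdot,E)$ at $m$, it follows that
\[
q_{k+1}=J_0q_k-\Delta\bar m(E_k)+O(k^{-5/2}),\qquad
\Delta q_{k+1}=J_0\Delta q_k+O(k^{-2}).
\]
Since $\|J_0\|\le\theta$, we get $\Delta q_k=O(k^{-2})$. Finally,
$\mu_k=y/\bar r(E_k)+E_kq_k$, so $\Delta\mu_k=O(k^{-2})$. This proves
\eqref{upper} and the upper bound for $a_k$.

\emph{6) The lower bounds.} Let $y$ be real and $k$ large. Let $I_k\subset\Omega$
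be the box at $s_1(\phi_k)$ with sides $k^{-1/2}$ in the free coordinates and
$k^{-1}$ in the active ones. On $I_k$ the function $k\phi_k$ varies by $O(1)$.
Since $m_{k,1}\ge c$, Lemma~\ref{lem:laplace} gives $u_k\ge c/|I_k|$ on $I_k$.
Hence $\|u_k\|_{L^2}^2\ge c/|I_k|\ge ck^{d/2}$.

Moreover, $g_k$ is close to $g$ in $C^2$. On $I_k$ we thus have
$|\partial_1^2g_k|\ge c$ if the first coordinate is free, and
$|\partial_1g_k|\ge c$ if it is active. In either case $|g_k-1|\ge c/k$ on a
fixed fraction of each segment of $I_k$ in that direction. By \eqref{descent},
$a_k\ge c/k^2$. In particular the iteration for $\lambda$ is never stationary,
so every $a_k(\lambda)$ is positive. Shrinking $U$ takes care of the finitely
many remaining values of $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:semi}]
By Lemma~\ref{lem:semi} and Cauchy's estimates,
$\|\nabla\delta_k\|\le C(k+1)^{-2}$ on a smaller neighbourhood of $\lambda$. The
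first term in each of \eqref{d1}--\eqref{d3} is $\asymp n(k+1)^{-2}$. The second
terms of \eqref{d1} and \eqref{d2} are $O((k+1)^{-2})$, and that of \eqref{d3}
is $O(n\|y-\lambda\|(k+1)^{-2})$. Hence \eqref{never} holds when $n$ is large
and $\|Y/n-\lambda\|$ is below a small constant. Lemma~\ref{lem:tail} gives the
probability of this event. It also gives
$\risk_k-\risk_{k+1}\ge cn(k+1)^{-2}-Cne^{-cn}$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:crime}]
Write $x$ for $x^*\in\R^N_{++}$. Then $r=1$ and $J=I-\diag(x)G$, where
$G=H^T\diag(1/\lambda)H$. For an eigenpair $(\sigma,v)$ of $\diag(x)G$ put
\[
\kappa(v)=\sum_i(Hv)_i^3/\lambda_i^2-\sigma\sum_jv_j^3/x_j^2 .
\]
Let $\mathcal G$ be the open set on which all eigenvalues are simple and
$\kappa$ vanishes on no eigenvector. For a simple eigenvalue, with the
normalization $\sum_jv_j^2/x_j=1$, the spectral projector is
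$vv^T\diag(1/x)$. It is rational in $(x,\sigma)$, and hence so is $\kappa(v)^2$.
The product of these squares over all eigenvalues is symmetric in them, and so
is rational in $x$, as is the discriminant. Therefore $\mathcal G$ has full
measure if it is not empty.

Take $x_j=\varepsilon^j$ with $\varepsilon\to0$. Then $G$ tends to a positive
definite matrix, so by the min-max principle the eigenvalues satisfy
$\sigma_l\asymp\varepsilon^l$ and are distinct. Let $v$ be an eigenvector for
$\sigma_l$ with $\|v\|=1$. For $j>l$ we have
$v_j=x_j(Gv)_j/\sigma_l=O(\varepsilon^{j-l})$. In the identity
$v^TGv=\sum_j\sigma_lv_j^2/x_j$ all terms with $j\ne l$ tend to zero, so
$|v_l|\ge c$. The term $\sigma_lv_l^3/x_l^2$ of $\kappa(v)$ thus has size
$\asymp\varepsilon^{-l}$. The terms with $j<l$ are $O(\varepsilon^{l-2j})$,
those with $j>l$ are $O(\varepsilon^{j-2l})$, and the sum over $i$ is $O(1)$.
All of these are $o(\varepsilon^{-l})$, so $x\in\mathcal G$ for small
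$\varepsilon$.

Let $x^*\in\mathcal G$. Then $\lambda$ is regular, and by \eqref{skew} $\Theta$
is a nonzero linear function of $\xi$ on the eigenspace of $\rho$. By
Lemma~\ref{lem:discrete}, $\xi$ is real analytic in $x_0\in\R^N_{++}$. At
$x_0=x^*$ it vanishes and has differential $\lim_k\rho^{-k}J^k=P\ne0$. So
$\Theta$ is a nonzero analytic function of $x_0$, which proves (i). Near a point
of the diagonal of $\mathcal G\times\mathcal G$, the function $\Theta$ is
analytic in $(x^*,x_0)$ and vanishes on the diagonal. There
$\nabla_{x^*}\Theta=-\nabla_{x_0}\Theta\ne0$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
Let $\lambda\in\mathcal O$. The ML solution is not zero, since otherwise
$r=\lambda/b>1$ and $g>1$. Thus $\max g=1$. The vector $r$ is not constant,
since otherwise $r=1$ and $\lambda=\bar\mu$.

Fix $p\le M+1$ and $p$ relatively open faces of the box, the interior included.
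Let $\Sigma$ be the set of $(r,s_1,\dots,s_p)$, with $r$ not constant and with
distinct points $s_a$ in these faces, such that $g(s_a)=1$ and
$\nabla'g(s_a)=0$. Let $\Sigma'\subset\Sigma$ be the part on which some
$\nabla'^2g(s_a)$ is singular or some active derivative vanishes. We claim that
these sets are finite unions of manifolds with
\begin{equation}\label{dimension}
\dim\Sigma\le M-p,\qquad\dim\Sigma'\le M-p-1 .
\end{equation}

In case (i), $1-g=(1-r)\cdot h$ is a positive function times a nontrivial sum of
$M$ distinct real exponentials. It has at most $M-1$ zeros, counted with
multiplicity. For fixed $s$, the conditions defining $\Sigma$, or one of the
pieces of $\Sigma'$, prescribe zeros with multiplicities. They are therefore
either impossible or linearly independent in $r$. In $\Sigma$ their number
exceeds that of the free coordinates by $p$, and in $\Sigma'$ by $p+1$. This
gives \eqref{dimension}.

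In case (ii), since $r$ is not constant, $r\cdot\pi$ ranges over all polynomials
of degree at most $3M+2$. These interpolate arbitrary Taylor polynomials of
order two at $M+1$ points. The map from $(\pi,r,s)$ to the Taylor polynomials of
$g$ at the $s_a$ is therefore a submersion. The conditions defining $\Sigma$ and
$\Sigma'$ are finite unions of manifolds in its target, with codimensions at
least the numbers counted above. By the parametric transversality theorem
\cite[chapter~2]{GP}, for almost every $\pi$ the map is transverse to all of
them as a function of $(r,s)$. This again gives \eqref{dimension}.

Taking $p=M+1$ shows that $\{g=1\}$ has at most $M$ points. Now use all of them
to write $\lambda=r\big(b+\sum_am_ah(s_a)\big)$, with $m_a\ge0$. If condition (i)
of Definition~\ref{def:nd} fails, then $(r,s)\in\Sigma'$. If condition (ii)
fails, then some $m_a$ may be taken to be zero, by moving the masses along a
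linear relation if necessary. In both cases $\lambda$ lies in one of finitely
many smooth images of manifolds of dimension at most $M-1$, and these are null
sets. Where (i) and (ii) hold, the $s_a$ are analytic in the data by step 2 of
the proof of Lemma~\ref{lem:semi}, so (iii) fails only on a null set.
\end{proof}

\end{document}
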